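# Local Monotone Classification with Relative Approximations

Claude

*Autonomous unpublished manuscript*

**Abstract.** In monotone classification, points carry hidden labels, and we probe labels to find a monotone classifier whose error is at most $1+\epsilon$ times the optimal error $k^*$. Tao showed that the cost is governed by the width of the point set. On the $d$-dimensional grid of side $n$, the width is $\Theta(n^{d-1})$. We prove that such a classifier can nevertheless be evaluated at any given grid point with $(\log n)^{O(d)}$ probes, without preprocessing or memory. The exponent does not depend on $\epsilon$, and the labels may be integers with polylogarithmically many bits. This gives a local monotonicity filter with error blow-up $1+\epsilon$, improving the blow-up $2^{O(d^2)}$ of Saks and Seshadhri. Every constant approximation ratio requires $\Omega(\log^d n)$ probes. We also give extensions to arbitrary ordered labels and, with an additive error, to arbitrary point sets.

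## 1 Introduction

Finding a nearly optimal monotone classifier is expensive on any point set with a large antichain [T]. This article asks how many labels are needed to learn the value of such a classifier at a single point.

### 1.1 Problem Definitions

**Math Conventions.** Logarithms have base 2. We treat $d$ and $\epsilon\in(0,1)$ as constants. Hidden constant factors may depend on them, but an $O(\cdot)$ in an exponent or in an error bound hides an absolute constant.

For $x,y\in\mathbb Z^d$, write $x\preceq y$ if $x[i]\le y[i]$ for all $i$. The *box* $[x,y]$ is $\{z\in\mathbb Z^d: x\preceq z\preceq y\}$. Its *bottom* is $x$ and its *top* is $y$. The *density* of a set $X$ in a box $R$ is $|X\cap R|/|R|$. An integer interval is *dyadic* if it has the form $[a2^j,(a+1)2^j)$. A dyadic box is a product of dyadic intervals.

**Local Monotone Classification.** Let $P=\{0,\dots,n-1\}^d$ and $N=n^d$. Each $p\in P$ has a hidden label $f(p)$ from a totally ordered set with a least element. We assume that $n\ge2$ is a power of 2. Other grids can be padded with points that carry a new largest label.

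A classifier $h$ assigns a label to every point. It is *monotone* if $x\preceq y$ implies $h(x)\le h(y)$. Its error $\mathit{err}(h)$ is the number of points where $h\ne f$. Fix a monotone classifier $h^*$ of minimum error $k^*$. A point is *good* if $h^*$ agrees with $f$ there, and *bad* otherwise.

A *local algorithm* receives a point $p$, probes some labels, and returns a value $h(p)$. Different executions share a random string and nothing else. The resulting $h$ must be monotone for every random string. The *cost* is the maximum number of probes in one execution. The algorithm has *ratio* $c$ if $\mathbf E[\mathit{err}(h)]\le c\,k^*$ for every $f$.

> **Problem 1.** Design a local algorithm of ratio $1+\epsilon$ and small cost, without knowing $k^*$.

### 1.2 Motivations

In entity matching, the application behind [T], each probe is a human judgment. Monotonicity ensures that a more similar pair never receives a lower score. A local algorithm lets us pay only for the verdicts that are requested. Verdicts computed at different times or sites still agree with one nearly optimal monotone classifier.

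The same task arises when a large table should be sorted along every axis but has been corrupted. A local algorithm serves a sorted table while changing almost the minimum number of entries.

### 1.3 Related Work

**Finding the Whole Classifier.** For binary labels on $N$ points of width $w$, Tao [T] achieved ratio $1+\epsilon$ with $O(\frac{w}{\epsilon^2}\log(1+\frac Nw)\log N)$ probes, and proved a lower bound of $\Omega(w/\epsilon^2)$. Any finite ratio needs at least $w$ probes, because every labeling of an antichain extends to a monotone labeling.

**Monotonicity Filters.** Ailon et al. [ACCL] obtained ratio $2+\epsilon$ for $d=1$ with an algorithm that remembers its earlier answers. Saks and Seshadhri [SS1] introduced the memoryless model and obtained ratio $2^{O(d^2)}$ at cost $(\log n)^{O(d)}$. This is the closest earlier result, and to our knowledge the best known ratio at polylogarithmic cost. Their filter also has polylogarithmic running time and seed length. Like [T], we count only probes.

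Lower bounds are known for non-adaptive filters [BGJ+] and for the hypercube [SS1, AJMR]. The local correctors of [LRV, LV] need each point to be comparable to few others, which fails on large grids.

**Estimating $k^*$.** For $d=1$, Saks and Seshadhri [SS2] estimate $k^*/n$ to any constant accuracy with $(\log n)^{O(1)}$ probes. For non-adaptive algorithms, the exponent must grow with the accuracy [NV]. A solution to Problem 1 yields such an estimate by sampling. It must also produce an exactly monotone function, and remain cheap when $k^*$ is tiny.

### 1.4 Our Results

Our main result (Theorem 2) solves Problem 1 for labels in $\{0,\dots,r-1\}$ at cost
$$O\big((\log n)^{7d+3}\,(\log\log nr)^{c(d,\epsilon)}\big).$$
For labels with polylogarithmically many bits, and in particular for binary labels, this is $O((\log n)^{7d+4})$. Together with Theorem 3, it shows that the optimal cost is $(\log n)^{\Theta(d)}$ for every constant ratio above 1. We know of no earlier filter of ratio below 2 and polylogarithmic cost, even for $d=1$.

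| points | labels | error | cost per point | ref |
|---|---|---|---|---|
| grid | real | $2^{O(d^2)}k^*$ | $(\log n)^{O(d)}$ | [SS1] |
| grid | any | $(2+\epsilon)k^*$ | $(\log n)^{O(d)}$ | Thm. 1 |
| grid | any | $(1+\epsilon)k^*$ | $(\log n)^{O(d/\epsilon^2)}$ | Thm. 1 |
| grid | polylog bits | $(1+\epsilon)k^*$ | $(\log n)^{O(d)}$ | Thm. 2 |
| grid | binary | any constant times $k^*$ | $\Omega(\log^d n)$ | Thm. 3 |
| any $N$ points | any | $(1+\epsilon)k^*+\xi N$ | $(\xi^{-1}\log^d N)^{O(1/\epsilon^2)}$ | Thm. 4 |

Section 6 shows that the additive term in the last row cannot be removed.

### 1.5 Overview of Our Algorithms

An *inversion* is a pair $x\preceq y$ with $f(x)>f(y)$. Both grid algorithms have three steps.

1. Select a graph $H$ of inversions with small maximum degree $\Delta$.
2. Compute locally a vertex cover $C$ of $H$ of size about $k^*$. This costs $\Delta^{O(1/\epsilon^2)}$.
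3. Remove a few more points, and give the removed points consistent new labels.

Placing an expander around every dyadic box gives $\Delta=O(\log^d n)$ and proves Theorem 1. This use of expanders resembles the reliable spanners of [BHO].

The main work is to reduce $\Delta$ to a power of $\log\log nr$, so that Step 2 no longer affects the exponent. Each point *nominates* some label thresholds that separate it from the points it conflicts with. We prove that good points nominate very few thresholds on average (Lemma 9), so points that nominate many can be discarded. For each threshold, we then enclose all relevant boxes in a family of boxes of small total volume (Lemma 10). Expanders on these boxes suffice.

## 2 Basic Tools

The four tools in this section are known or are adaptations of known ones.

For finite $X\subset\mathbb Z^d$, the *shadow* $\mathit{sh}_\theta(X)$ is the union of all boxes in which $X$ has density at least $\theta$. It contains $X$. The next lemma is a discrete form of the strong maximal inequality and of Solyanik's estimate [So]. It is proved in Appendix A.

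**Lemma 1.** (a) $|\mathit{sh}_\theta(X)|\le(2d/\theta)^d|X|$. (b) For every $\eta>0$ there is $\beta=\beta(d,\eta)>0$ such that $|\mathit{sh}_{1-\beta}(X)|\le(1+\eta)|X|$.

**Lemma 2.** Fix a family $\mathcal X$ of subsets of $P$. Each $y\in P$ can be given a random sample of $O(\theta^{-2}\log^d n\cdot\log(N|\mathcal X|))$ points that estimates the density of every $X\in\mathcal X$ in every box $R\subseteq P$ with top or bottom $y$. With probability at least $1-\epsilon/(dN)$, all estimates of all points are within $\theta$. An estimate is positive only if the sample meets $X\cap R$.

*Proof.* Sample uniformly from each box with top or bottom $y$ whose side lengths are powers of 2 up to $n$. Every $R$ fills at least a $2^{-d}$ fraction of one such box. Count that box's samples in $X\cap R$ and rescale. Apply Hoeffding's inequality and a union bound. ∎

Our grid algorithms have at most $d+3$ rounds of sampling, each using fresh random bits. A run is *accurate* if all its estimates meet their bounds. Inaccurate runs add $O(\epsilon)$ to the expected error, which is $O(\epsilon k^*)$ when $k^*\ge1$.

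An *$\alpha$-expander* on $s$ vertices is a graph with an edge between any two disjoint sets of at least $\alpha s$ vertices each.

**Lemma 3.** For every $s$ there is an $\alpha$-expander on $s$ vertices with maximum degree $O(\alpha^{-2})$.

*Proof.* Join each vertex to its images under $\lceil2/\alpha^2\rceil$ random permutations. One permutation misses a given pair of sets with probability at most $e^{-\alpha^2s}$. There are at most $4^s$ pairs. ∎

We fix one such graph for each $s$ and $\alpha$. The last tool adapts the local matching and cover algorithms of [NO, YYI, FMS]. It is proved in Appendix B.

**Lemma 4.** Let $H$ be a graph on $V\subseteq P$ whose edges are inversions and whose degrees are at most $\Delta$, where $\Delta\ge2$. For any integer $\ell\ge1$, there is a random vertex cover of $H$ whose expected size is at most $1+1/\ell+\epsilon$ times the number of bad points in $V$. Membership in it can be decided by reading $(\Delta/\epsilon)^{O(\ell^2)}$ adjacency lists. It is empty if $H$ has no edges.

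## 3 Warm Up: Arbitrary Ordered Labels

**Theorem 1.** For every constant integer $\ell\ge1$, there is a local algorithm of ratio $1+1/\ell+\epsilon$ and cost $O((\log n)^{O(d\ell^2)})$.

For $C\subseteq P$, let $\kappa(C)$ be the least number of points that must be deleted from $P\setminus C$ so that no inversion remains. Section 3.1 gives a condition under which $\kappa(C)$ is small. Section 3.2 turns such a set $C$ into a classifier.

### 3.1 Dense Inversions

A *$\gamma$-dense inversion* consists of a box $R\subseteq P$ and sets $A,B\subseteq R$, each of size at least $\gamma|R|$, such that every pair in $A\times B$ is an inversion. A *median* of a set of points is one of their labels such that at least half have a label at least it, and at least half have a label at most it.

**Lemma 5.** For every $\eta>0$ there is $\gamma=\gamma(d,\eta)>0$ with the following property. If no $\gamma$-dense inversion has $A\cup B$ disjoint from $C$, then $\kappa(C)\le\eta|C|$.

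*Proof.* Take $\beta$ from Lemma 1(b), and set $q=\lceil4d/\beta\rceil$ and $\gamma=\beta/(4q^d)$. It suffices to show that no inversion $(x,y)$ has both ends outside $\mathit{sh}_{1-\beta}(C)$. Suppose that one does.

Let $s_0=y-x$ and $s_{i+1}=\lfloor s_i/q\rfloor$, coordinatewise. Choose $m$ with $s_m=0$. Define $A_0=[x+s_1,y-s_1]\setminus C$, and for $1\le i\le m$,
$$A_i=[x+s_{i+1},x+s_i]\setminus C,\qquad B_i=[y-s_i,y-s_{i+1}]\setminus C.$$

Let $v_i$ be the common size of $[x,x+s_i]$ and $[y-s_i,y]$. Then $v_{i+1}\ge v_i/q^d$. Each of these two boxes has more than $\beta v_i$ points outside $C$. Passing to $A_i$ or $B_i$ removes at most $2dv_i/q$ of them. Hence $A_i$ and $B_i$ have size at least $\beta v_i/2$.

Consider the sequence
$$\{x\}=A_m,\dots,A_1,A_0,B_1,\dots,B_m=\{y\}.$$
Every point of one set is $\preceq$ every point of the next. Two consecutive sets lie in a common box, where both have density at least $2\gamma$. The first median is $f(x)$ and the last is $f(y)<f(x)$, so the median strictly decreases at some step. The upper half of the earlier set and the lower half of the later set form a $\gamma$-dense inversion, a contradiction. ∎

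### 3.2 Producing a Classifier

The following operator is standard. On a line with binary labels, it is the algorithm RPE of [T] with a fixed probing order. Applying such an operator one direction at a time appears in [GLT].

**Lemma 6.** For any function $F$ on $P$, there is a monotone function $\Pi F$ that can be evaluated deterministically with $(1+\log n)^d$ accesses to $F$. It agrees with $F$ at every point that is in no inversion of $F$.

*Proof.* For $d=1$, fix a balanced binary search tree on the positions and process it from the root. Replace each value by the median of three values: itself, and the new values of the nearest ancestors to its left and right. Use $-\infty$ and $+\infty$ for missing ancestors. The result is monotone. The operation fixes monotone functions and preserves pointwise inequalities between functions.

For general $d$, apply this operation to all lines in direction 1, then in direction 2, and so on. Pointwise ordered parallel lines remain ordered. Hence each pass preserves the monotonicity obtained earlier.

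Suppose that $y$ is in no inversion. Let $F^-$ equal $F(y)$ on $\{p\succeq y\}$ and $-\infty$ elsewhere. Let $F^+$ equal $F(y)$ on $\{p\preceq y\}$ and $+\infty$ elsewhere. Both are monotone, and $F^-\le F\le F^+$. Thus $F^-\le\Pi F\le F^+$, which gives $\Pi F(y)=F(y)$. ∎

**Lemma 7.** Given access to $f$ and a set $C$, we can evaluate an always monotone classifier $h$ with $O(\log^{3d+2}n)$ accesses per point. In an accurate run,
$$\mathit{err}(h)\le(1+\epsilon)|C|+c_0\,\kappa(C),$$
where $c_0=c_0(d,\epsilon)\ge1$. If $f$ is monotone and $C=\emptyset$, then $h=f$ in every run.

*Proof.* Choose $\beta<1/8$ such that $|\mathit{sh}_{1-8\beta}(X)|\le\sqrt{1+\epsilon}\,|X|$ for all $X$. We use Lemma 2 twice with precision $\beta$.

*Step 1.* Form $C'$ by adding to $C$ every point $y$ that is the top or bottom of a box in which

- the estimated density of $C$ is at least $1-7\beta$, or
- the estimated density of the points outside $C$ that form an inversion with $y$ is at least $2\beta$.

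Suppose that an inversion $(x,y)$ avoids $C'$. Every point of $[x,y]\setminus C$ forms an inversion with $x$ or with $y$. These points have density more than $6\beta$, but each end accounts for density less than $3\beta$. So $P\setminus C'$ has no inversion.

Let $E$ be a set attaining $\kappa(C)$. A point added by the first rule lies in $\mathit{sh}_{1-8\beta}(C)$. A point added by the second rule lies in $\mathit{sh}_\beta(E)$, because either it or all its partners belong to $E$. Therefore
$$|C'|\le\sqrt{1+\epsilon}\,|C|+(2d/\beta)^d\kappa(C).$$

*Step 2.* Give each point $p$ a fresh sample for the set $P\setminus C'$, and add $p$ to it. Let $F(p)$ be the largest label of a sampled point $z\preceq p$ outside $C'$. If there is none, use the least label. Return $h=\Pi F$.

Consider $y\notin\mathit{sh}_{1-8\beta}(C')$. If $p\preceq y$, then $F(p)\le f(y)$, since $P\setminus C'$ has no inversion. If $p\succeq y$, the sample of $p$ meets $[y,p]\setminus C'$, so $F(p)\ge f(y)$. By Lemma 6, $h(y)=f(y)$. Hence $\mathit{err}(h)\le\sqrt{1+\epsilon}\,|C'|$.

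The two steps and $\Pi$ cost factors of $O(\log^{d+1}n)$, $O(\log^{d+1}n)$ and $O(\log^dn)$. If $f$ is monotone and $C=\emptyset$, then $C'=\emptyset$ and $F=f$. ∎

### 3.3 Proof of Theorem 1

Here and in Section 4, set $\eta=\epsilon/c_0$ and take $\gamma$ from Lemma 5. For a dyadic box $Q\subseteq P$, let $Q^*$ be the concentric box with tripled sides, intersected with $P$.

Every box $R\subseteq P$ lies in some $Q^*$ with $|Q^*|\le6^d|R|$. Place a $(\gamma/6^d)$-expander on each $Q^*$. Let $H$ consist of the expander edges that are inversions. It has degree $O(\log^dn)$, and an adjacency list takes $O(\log^dn)$ probes.

Let $C$ be the cover from Lemma 4. Every $\gamma$-dense inversion contains an edge of $H$, so $\kappa(C)\le\eta|C|$ by Lemma 5. Lemma 7 gives error at most $(1+2\epsilon)|C|$ in accurate runs. The expected error is thus at most $(1+1/\ell+O(\epsilon))k^*$, and it is zero if $k^*=0$. Rescaling $\epsilon$ completes the proof. ∎

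## 4 An Exponent Independent of $\epsilon$

**Theorem 2.** For labels in $\{0,\dots,r-1\}$ with $r\ge2$, there is a local algorithm of ratio $1+\epsilon$ and cost $O((\log n)^{7d+3}(\log\log nr)^{c})$, where $c$ depends only on $d$ and $\epsilon$.

Write labels with $b=\lceil\log r\rceil$ bits. Let $\lambda\ge2$ be the least integer with $2^\lambda>\max\{b,\log n\}$, so that $\lambda=O(\log\log nr)$. The notation $\tilde O(\cdot)$ hides a power of $\lambda$ whose exponent depends only on $d$ and $\epsilon$.

A *range* is a dyadic subinterval of $\{0,\dots,2^\lambda-1\}$. We repeatedly use two facts. Each element lies in $\lambda+1$ ranges, and each suffix can be partitioned into at most $\lambda$ ranges.

### 4.1 Nominating Thresholds

Let $\mathit{msb}(t,t')$ be the highest bit position at which labels $t$ and $t'$ differ, or $-1$ if they are equal. For $t_1\le t_2\le t_3$,
$$\mathit{msb}(t_1,t_3)=\max\{\mathit{msb}(t_1,t_2),\mathit{msb}(t_2,t_3)\}.\tag{1}$$
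For a range $J$, define
$$I^+(t,J)=\{t'>t:\mathit{msb}(t,t')\in J\},\qquad I^-(t,J)=\{t'<t:\mathit{msb}(t,t')\in J\}.$$
By (1), both are intervals of labels.

Set $\theta=\gamma/(2\lambda)$. Apply Lemma 2 with precision $\theta/3$ to the $O(N^2)$ preimages of label intervals. Each point $y$ does the following for every range $J$, where $a=\min J$.

- If $f^{-1}(I^+(f(y),J))$ has estimated density at least $2\theta/3$ in some box with top $y$, then $y$ *nominates* the threshold $2^a\lfloor f(y)/2^a\rfloor+2^a-1$.
- If $f^{-1}(I^-(f(y),J))$ has estimated density at least $2\theta/3$ in some box with bottom $y$, then $y$ nominates $2^a\lfloor f(y)/2^a\rfloor-1$.

A threshold $t$ separates the labels $\le t$ from those $>t$. Reversing the grid and complementing all label bits exchanges the two rules.

**Lemma 8.** In an accurate run, every $\gamma$-dense inversion $(R,A,B)$ has a threshold $t$ such that

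- at least $\theta|R|$ points of $A\cup B$ nominate $t$, and
- $f(x)>t\ge f(y)$ for some $x\in A$ and $y\in B$.

*Proof.* Let $\mu_A$ and $\mu_B$ be medians of $A$ and $B$, and let $m=\mathit{msb}(\mu_B,\mu_A)$. We have
$$\mu_B\le\max f(B)<\min f(A)\le\mu_A.$$
These four labels agree above bit $m$. So either bit $m$ of $\max f(B)$ is 0, or bit $m$ of $\min f(A)$ is 1. By symmetry, assume the former.

Let $B'=\{y\in B:f(y)\ge\mu_B\}$ and $A'=\{x\in A:f(x)\ge\mu_A\}$. Both have size at least $\gamma|R|/2$. The labels in $B'$ agree on all bits from $m$ upward. Thus, for $x\in A'$ and $y\in B'$, the value $\mathit{msb}(f(x),f(y))$ is at least $m$ and depends only on $x$.

Partition the suffix starting at $m$ into at most $\lambda$ ranges. One range $J$ contains this value for at least $\theta|R|$ points $x\in A'$. For every $y\in B'$, these points lie in the box from the bottom of $R$ to $y$, and their labels lie in $I^+(f(y),J)$. So $y$ nominates a threshold for $J$.

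Since $\min J\ge m$, all points of $B'$ nominate the same threshold $t$. It is at least $f(y)$ and is smaller than every label in $I^+(f(y),J)$. ∎

### 4.2 Good Points Nominate Few Thresholds

The next lemma is stated for a general pair of functions so that we can induct on the dimension.

**Lemma 9.** Let $g$ be a monotone function from $\mathbb Z^d$ to the labels. Let $\phi$ be any function from a finite set $X\subset\mathbb Z^d$ to the labels, and let $0<\rho\le1$. For a point $y$ and a range $J$, call $(y,J)$ *$\rho$-active* if the set
$$\{z\in X:\phi(z)\in I^+(g(y),J)\}$$
has density at least $\rho$ in some box with top $y$. Then the number of $\rho$-active pairs is at most $(\lambda/\rho)^{c_d}|X|$, where $c_d$ depends only on $d$.

*Proof.* Write $\lesssim$ for an inequality up to a power of $\lambda/\rho$ whose exponent depends only on $d$.

For $d=0$ there is one point, and at most $(\lambda+1)|X|$ pairs are active. Now let $d\ge1$. We may delete from $X$ all points with $\phi(z)\le g(z)$, because they never contribute. Define
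$$u(z)=\mathit{msb}(g(z),\phi(z)),\qquad X_J=\{z\in X:u(z)\in J\}.$$
Then $\sum_J|X_J|=(\lambda+1)|X|$.

Take an active pair $(y,J)$ with box $R=[x,y]$. A contributing point $z$ has $g(z)\le g(y)<\phi(z)$. By (1), $u(z)$ lies in $J$ or beyond it. Partition the suffix beyond $J$ into at most $\lambda$ ranges. Among these ranges and $J$, some range $J'$ contains $u(z)$ for at least $\rho'|R|$ contributing points, where $\rho'=\rho/(\lambda+1)$. Call these points the *witnesses*.

**When $J'=J$.** Here $y\in\mathit{sh}_{\rho'}(X_J)$. By Lemma 1(a), there are $\lesssim|X|$ such pairs.

**When $J'$ lies beyond $J$.** We first show that one side length of $R$ is nearly determined by the witnesses. We then eliminate that direction.

Let $a=\min J'$ and $q=\lfloor g(y)/2^a\rfloor$. Define
$$Y=\{z\in X_{J'}:\lfloor\phi(z)/2^a\rfloor=q\},\qquad D=\{p\in\mathbb Z^d:\lfloor g(p)/2^a\rfloor<q\}.$$
Every witness $z$ lies in $Y$, because $\mathit{msb}(g(y),\phi(z))<a$. It also lies in $D$, because $u(z)\ge a$. The set $D$ is closed downward, and $y\notin D$.

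Both $Y$ and $D$ depend only on $(J',q)$, and the sets $Y$ have total size $(\lambda+1)|X|$. It therefore suffices to fix $(J',q)$ and show that it accounts for $\lesssim|Y|$ active pairs.

*Determining a side length.* Let $\delta_i(p)$ be the distance in direction $i$ from $p$ to the nearest point whose membership in $D$ differs from that of $p$, or $\infty$ if there is none. Define
$$E_{i,j}=\{p:2^{j-3}<\delta_i(p)\le2^{j+1}\},\qquad S=\mathit{sh}_{\rho'/2^d}(Y),$$
$$Y_{i,j}=Y\cap\mathit{sh}_{\rho'/(2d4^d)}(S\cap E_{i,j}).$$
A point lies in at most $4d$ of the sets $E_{i,j}$. Two applications of Lemma 1(a) give
$$\sum_{i,j}|Y_{i,j}|\lesssim|Y|.\tag{2}$$

Extend $R$ to $R^+=[x,2y-x]$. In $R^+$, the witnesses have density at least $\rho'/2^d$, so $R^+\subseteq S$. The part $[y,2y-x]$ has density at least $2^{-d}$ and avoids $D$.

Draw two independent uniform points of $R^+$. With probability at least $\rho'/4^d$, the first is in $D$ and the second is not. Walk from the first to the second by changing one coordinate at a time. Step $i$ follows a uniformly random line of $R^+$ in direction $i$. Hence, for some $i$, at least a $\rho'/(d4^d)$ fraction of these lines meet both $D$ and its complement.

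Let $s$ be the side length of $R$ in direction $i$, and choose $j$ with $2^{j-1}<s\le2^j$. Each such line has $2s-1$ points, all with $\delta_i\le2^{j+1}$. Each value of $\delta_i$ occurs at most twice on it. So at most $2^{j-2}<s/2$ of its points have $\delta_i\le2^{j-3}$, and at least half lie in $E_{i,j}$. Thus $S\cap E_{i,j}$ has density at least $\rho'/(2d4^d)$ in $R^+$. All witnesses therefore lie in $Y_{i,j}$.

*Eliminating the direction.* Fix $(i,j)$ as well, and let $m=\lceil\rho'2^j/4\rceil$. The *window* of a point $p$ consists of $p$ and the $2^j-1$ points preceding it in direction $i$. Sort the values of $\phi$ on the points of $Y_{i,j}$ in this window. For $k\ge1$, let $\phi_k(p)$ be the value of rank $km$, if it exists.

There are at most $4/\rho'$ nonempty functions $\phi_k$. Each point belongs to $2^j$ windows, so their domains have total size at most
$$2^j|Y_{i,j}|/m\le4|Y_{i,j}|/\rho'.\tag{3}$$

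At least a $\rho'/2$ fraction of the lines of $R$ in direction $i$ contain at least $\rho's/2$ witnesses, and hence at least $m$. Let $p$ be the top point of such a line. Since $I^+(g(y),J)$ is an interval, it contains $m$ consecutively ranked values of the window of $p$. It therefore contains some $\phi_k(p)$.

One index $k$ works for at least a $\rho'^2/8$ fraction of the top facet of $R$. So $(y,J)$ is $(\rho'^2/8)$-active for $g$ and $\phi_k$ inside the hyperplane $\{p:p[i]=y[i]\}$.

Apply the induction hypothesis to every such hyperplane and every $k$. By (3), the choice $(i,j)$ accounts for $\lesssim|Y_{i,j}|$ pairs. Summing with (2) finishes the proof. ∎

Extend $h^*$ to $\mathbb Z^d$ by using its value at the nearest grid point. Apply Lemma 9 with
$$g=h^*,\qquad \phi=f,\qquad X=\{z\in P:f(z)>h^*(z)\},\qquad \rho=\theta/3.$$
In an accurate run, every nomination by a good point under the first rule comes from an active pair. The second rule is symmetric. Hence good points make at most $\Gamma_1k^*$ nominations in total, for some $\Gamma_1=\tilde O(1)$ that does not depend on $f$.

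Let $Z_1$ be the set of points that nominate more than $\Gamma_1/\eta$ thresholds. It contains at most $\eta k^*$ good points. Let $T_t$ be the set of points outside $Z_1$ that nominate $t$. Counting good and bad points separately gives
$$\sum_t|T_t|\le(\Gamma_1+\Gamma_1/\eta)k^*=\tilde O(k^*).\tag{4}$$

### 4.3 Containers

A *container* is a pair $(Q,t)$ of a dyadic box and a threshold. Its *region* is $Q^*$. The following covering statement is in the spirit of Journé's lemma [J], but comes with a local construction.

**Lemma 10.** There is a family of containers with the following properties in accurate runs.

1. If $T_t$ has density at least $\theta$ in a box $R\subseteq P$, then $R\subseteq Q^*$ for some container $(Q,t)$.
2. The regions have total size at most $\Gamma_2k^*$, where $\Gamma_2=\tilde O(1)$ does not depend on $f$.

In every run, the containers whose regions include a given point can be listed with $\tilde O(\log^{4d+1}n)$ probes.

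*Proof.* Let $\zeta=\theta/(3(8\lambda)^d)$. We process the directions in order. Stage $i$ turns each set $T=T_{t,J_1,\dots,J_{i-1}}$ into sets $T_{t,J_1,\dots,J_i}$, one for each range $J_i$.

A *segment* of level $j$ is a dyadic box with side $2^j$ in direction $i$ and side 1 in the other directions. For each dyadic interval, sample $\tilde O(\log n)$ coordinates from it. Use the same coordinates for all segments that project onto this interval. There are at most $\tilde O(N2^{d\lambda})$ nonempty sets $T$. So, with probability at least $1-\epsilon/(dN)$, the samples estimate the density of every $T$ in every segment within $\zeta$.

Mark a segment if its estimate for $T$ is at least $2\zeta$. Let $\tau(p)$ be the largest level of a marked segment through $p$, if there is one. Define
$$T_{t,J_1,\dots,J_i}=\{p:\tau(p)\in J_i\}.$$

By induction, this set is a union of dyadic boxes with side $2^{\min J_k}$ in each direction $k\le i$. For $k=i$, this holds because $\tau$ is constant on maximal marked segments. For $k<i$, it holds because parallel lines with the same pattern of $T$ receive the same estimates. After stage $d$, each of these boxes, paired with $t$, becomes a container.

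*Property 1.* Round the sides of $R$ up to powers of 2. At most $2^d$ dyadic boxes of this shape meet $R$. In one of them, say $R'$, the set $T_t$ has density at least $\theta/4^d$. Moreover, $R\subseteq(R')^*$.

Suppose that, before stage $i$, some set $T$ derived from $T_t$ has density at least $\sigma=\theta/(4^d(2\lambda)^{i-1})$ in $R'$. At least a $\sigma/2$ fraction of the lines of $R'$ in direction $i$ have density at least $\sigma/2\ge3\zeta$. These lines are marked segments. If $2^j$ is their length, then $\tau\ge j$ on them.

Partition the suffix starting at $j$ into at most $\lambda$ ranges. For one of them, $J_i$, the new set has density at least $\sigma/(2\lambda)$ in $R'$, and $\min J_i\ge j$.

After stage $d$, some container $(Q,t)$ meets $R'$ and has all sides at least those of $R'$. Both boxes are dyadic, so $R'\subseteq Q$ and $R\subseteq Q^*$.

*Property 2.* The maximal marked segments are disjoint and cover at most $|T|/\zeta$ points. A stage therefore multiplies the total size of the sets by at most $(\lambda+1)/\zeta$. Now use (4) and $|Q^*|\le3^d|Q|$.

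*Cost.* The sets $T_t$ containing a point can be listed with $\tilde O(\log^{d+1}n)$ probes. The list of a point after stage $i$ is determined by the previous lists of $\tilde O(\log^2n)$ sampled points. So a final list costs $\tilde O(\log^{3d+1}n)$. There are $O(\log^dn)$ dyadic boxes $Q$ with $p\in Q^*$, and it suffices to compute the final list at one point of each. ∎

### 4.4 The Sparse Graph

Let $Z_2$ be the set of points lying in the regions of more than $\Gamma_2/\eta$ containers, and let $Z=Z_1\cup Z_2$. In an accurate run, $|Z_2|\le\eta k^*$. So $Z$ contains at most $2\eta k^*$ good points.

Let $K$ be the least power of 2 with $K\ge(d+2)\Gamma_2/\eta$, and let $\alpha=1/(K(3K)^d)$. Place an $\alpha$-expander on each region. Let $H$ consist of the expander edges that are inversions with both ends outside $Z$. In every run, $H$ has maximum degree $\tilde O(1)$.

**Lemma 11.** In an accurate run, every vertex cover $C$ of $H$ with $C\supseteq Z$ satisfies $\kappa(C)\le\eta|C|+2\eta k^*$.

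*Proof.* We first construct a set $E$ of at most $\eta k^*$ points with the following property.

> (∗) For each container $(Q,t)$, the set $Q^*\setminus(C\cup E)$ has no pair $x\preceq y$ with $f(x)>t\ge f(y)$.

Fix a container $(Q,t)$. Partition $Q^*$ into at most $(3K)^d$ equal *cells*. If $Q$ has side $s$ in some direction, the cells have side $\max\{1,s/K\}$ there.

Call a point of $Q^*\setminus C$ *high* if its label exceeds $t$, and *low* otherwise. Call a cell high if at least a $1/K$ fraction of its points are high. Define low cells in the same way. A cell may be both.

Let $I$ be the set of directions in which cells have side greater than 1. If $I\ne\emptyset$, group the cells into diagonals, where one step advances by one cell in every direction of $I$. Each such direction has at least $K$ cells. So the number of diagonals is at most $d/K$ times the number of cells.

Add to $E$:

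- the high points of cells that are not high;
- the low points of cells that are not low;
- if $I\ne\emptyset$, the first high cell of each diagonal.

This adds at most $(d+2)|Q^*|/K$ points. Summing over containers gives $|E|\le\eta k^*$.

Suppose that $x$ and $y$ violate (∗). The cell of $x$ is high and the cell of $y$ is low. If $I=\emptyset$, let $W$ be the cell of $x$. Otherwise, let $W$ be an earlier high cell on the diagonal of that cell. In both cases, every point of $W$ is $\preceq$ every point of the cell of $y$.

The high points of $W$ and the low points of the cell of $y$ are disjoint sets of size at least $\alpha|Q^*|$. An expander edge joins them. It is an edge of $H$ that avoids $C$, a contradiction. This proves (∗).

Now suppose that a $\gamma$-dense inversion $(R,A,B)$ avoids $C\cup E$. Take $t$ from Lemma 8. Since $A\cup B$ avoids $Z_1$, the set $T_t$ has density at least $\theta$ in $R$. By Lemma 10, $R$ lies in the region of a container with threshold $t$. The pair supplied by Lemma 8 then contradicts (∗).

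Lemma 5 now gives
$$\kappa(C)\le|E|+\eta|C\cup E|\le\eta|C|+2\eta k^*.\qquad∎$$

### 4.5 Proof of Theorem 2

Apply Lemma 4 to $H$ with $V=P\setminus Z$ and $\ell=\lceil1/\epsilon\rceil$. Let $C$ be the union of the resulting cover and $Z$. Return the classifier of Lemma 7.

If $k^*=0$, no point nominates a threshold. Then $C=\emptyset$ and $h=f$.

Otherwise, condition on accurate estimates in Sections 4.1 and 4.3. Every bad point lies in exactly one of $Z$ and $V$, so
$$\mathbf E|C|\le(1+2\epsilon)k^*+2\eta k^*.$$
Since $\eta=\epsilon/c_0$, Lemmas 7 and 11 give
$$\mathit{err}(h)\le(1+2\epsilon)|C|+2\epsilon k^*$$
in accurate runs. The expected error is at most $(1+O(\epsilon))k^*$, and we rescale $\epsilon$.

By Lemma 10, membership in $Z$ and an adjacency list of $H$ each cost $\tilde O(\log^{4d+1}n)$ probes. Lemma 4 reads $\tilde O(1)$ lists. Lemma 7 contributes a factor of $O(\log^{3d+2}n)$. The total is $\tilde O(\log^{7d+3}n)$. ∎

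## 5 A Lower Bound for Constant Ratios

**Theorem 3.** For labels in $\{0,1\}$, every local algorithm of ratio $c\ge1$ has cost at least $\frac23\lfloor\log n/\log\lceil4cd\rceil\rfloor^d$.

*Proof.* Let $q=\lceil4cd\rceil$ and $L=\lfloor\log n/\log q\rfloor$. Let $o$ be the top of $P$. For $j\in\{1,\dots,L\}^d$, define
$$R_j=\{p\in P:o[i]-p[i]<q^{j[i]}\text{ for all }i\},$$
$$S_j=\{p\in R_j:o[i]-p[i]\ge q^{j[i]-1}\text{ for all }i\}.$$
The sets $S_j$ are disjoint, and $|R_j\setminus S_j|\le|R_j|/(4c)$.

On the all-zero input, the algorithm returns $h(o)=0$ with probability 1. Let $\pi_j$ be the probability that this execution probes no point of $S_j$.

Now give label 1 to exactly the points of $S_j$. The indicator of $R_j$ is monotone, so $k^*\le|R_j|/(4c)$. With probability at least $\pi_j$, the algorithm still returns $h(o)=0$. Monotonicity then forces $h=0$ everywhere, with error $|S_j|\ge\frac34|R_j|$. Ratio $c$ therefore requires $\pi_j\le1/3$.

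Summing over $j$, the execution on the all-zero input makes at least $\frac23L^d$ probes in expectation. ∎

## 6 Arbitrary Point Sets

We now let $P$ be any known set of $N\ge2$ distinct points in $\mathbb R^d$. Lemma 4 holds unchanged in this setting.

**Theorem 4.** For every $\xi\in(0,1)$, there is a local algorithm with expected error at most $(1+\epsilon)k^*+\xi N$ and cost $O((\xi^{-1}\log^dN)^{O(1/\epsilon^2)})$.

*Proof.* Replace coordinates by ranks, so that $P$ lies in a grid whose side $n\le2N$ is a power of 2. Each point lies in $M=(1+\log n)^d$ dyadic boxes. Set $\alpha=\xi/(14M)$.

For a dyadic box $Q$, let $Q^-$ and $Q^+$ be the products of the lower and upper halves of its sides. A side of length 1 serves as both halves. Every point of $Q^-$ is $\preceq$ every point of $Q^+$. Every pair $x\preceq y$ lies in some $Q^-\times Q^+$.

Place an $\alpha$-expander on each $P\cap Q$, and let $H$ consist of the edges that are inversions. Its degree is $O(M/\alpha^2)$. Lemma 4, with $\epsilon$ rescaled, gives a cover $C$ with $\mathbf E|C|\le(1+\epsilon)k^*$. Let $U=P\setminus C$.

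For each $Q$ and each $x\in U\cap Q^-$, estimate the fraction of $P\cap Q$ that lies in $U\cap Q^-$ and has label at least $f(x)$. Drop $x$ if the estimate is below $2\alpha$. Treat $U\cap Q^+$ symmetrically. With $O(\alpha^{-2}\log(N/\xi))$ samples per box, all estimates are within $\alpha$ with probability at least $1-\xi/2$.

In that event, each $Q$ drops at most $6\alpha|P\cap Q|$ points. The remaining set $U'$ has no inversion. Indeed, an inversion in $Q^-\times Q^+$ would give two subsets of $U$, each of size at least $\alpha|P\cap Q|$, all of whose pairs are inversions. One of these pairs would be an uncovered edge of $H$.

Draw $\lceil1/\alpha\rceil$ fresh samples from each nonempty $P\cap Q$. Let $t_Q$ be the largest label of a sample in $U'\cap Q^-$, or the least label if there is none. In expectation, at most $\alpha|P\cap Q|$ points of $U'\cap Q^-$ have label above $t_Q$.

For every grid point $p$, put $F(p)=\max\{t_Q:p\in Q^+\}$, and return $\Pi F$. Suppose that $y\in U'$ satisfies $f(y)\le t_Q$ whenever $y\in Q^-$. Then $F(p)\ge f(y)$ for $p\succeq y$, and $F(p)\le f(y)$ for $p\preceq y$. By Lemma 6, $y$ keeps its label.

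The expected error is at most
$$\mathbf E|C|+7\alpha MN+\xi N/2\le(1+\epsilon)k^*+\xi N.$$
Apart from Lemma 4, each step multiplies the cost by a polynomial in $M/\xi$. ∎

**Remark.** Without the additive term, the width bound returns, by an argument in the style of [BGJ+]. Take two antichains $A$ and $B$ of $w$ points each in the plane, with all of $A$ below all of $B$. Start with label 0 on $A$ and label 1 on $B$.

Flipping one label leaves the input monotone. An algorithm of finite ratio must therefore return the flipped label at the flipped point, with probability 1. Fix a random string for which this holds on all $2w$ such inputs.

For every $x\in A$ and $y\in B$, the execution for $x$ must probe $y$, or the execution for $y$ must probe $x$. Otherwise, flipping both labels yields a non-monotone output. So some execution makes at least $w/2$ probes.

## 7 Conclusions

On a grid of fixed dimension, a $(1+\epsilon)$-approximate monotone classifier can be evaluated at one point with $(\log n)^{\Theta(d)}$ probes, although finding all of it requires $\Omega(n^{d-1})$. The exact exponent lies between $d$ and $7d+3$ and remains open. It is also open whether Theorem 2 holds when labels can only be compared, and whether the dependence on $1/\epsilon$ can be made polynomial.

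## References

[ACCL] N. Ailon, B. Chazelle, S. Comandur, D. Liu. Property-preserving data reconstruction. *Algorithmica*, 2008.

[AJMR] P. Awasthi, M. Jha, M. Molinaro, S. Raskhodnikova. Limitations of local filters of Lipschitz and monotone functions. *ACM Trans. Comput. Theory*, 2014.

[BGJ+] A. Bhattacharyya, E. Grigorescu, M. Jha, K. Jung, S. Raskhodnikova, D. Woodruff. Lower bounds for local monotonicity reconstruction from transitive-closure spanners. *SIAM J. Discrete Math.*, 2012.

[BHO] K. Buchin, S. Har-Peled, D. Oláh. A spanner for the day after. *SoCG*, 2019.

[FMS] U. Feige, Y. Mansour, R. Schapire. Learning and inference in the presence of corrupted inputs. *COLT*, 2015.

[GLT] E. Gergatsouli, B. Lucier, C. Tzamos. Black-box methods for restoring monotonicity. *ICML*, 2020.

[HK] J. Hopcroft, R. Karp. An $n^{5/2}$ algorithm for maximum matchings in bipartite graphs. *SIAM J. Comput.*, 1973.

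[J] J.-L. Journé. A covering lemma for product spaces. *Proc. AMS*, 1986.

[LRV] J. Lange, R. Rubinfeld, A. Vasilyan. Properly learning monotone functions via local reconstruction. arXiv:2204.11894.

[LV] J. Lange, A. Vasilyan. Agnostic proper learning of monotone functions: beyond the black-box correction barrier. *FOCS*, 2023.

[NO] H. Nguyen, K. Onak. Constant-time approximation algorithms via local improvements. *FOCS*, 2008.

[NV] I. Newman, N. Varma. New sublinear algorithms and lower bounds for LIS estimation. *ICALP*, 2021.

[So] A. Solyanik. On halo functions for differentiation bases. *Mat. Zametki*, 1993.

[SS1] M. Saks, C. Seshadhri. Local monotonicity reconstruction. *SIAM J. Comput.*, 2010.

[SS2] M. Saks, C. Seshadhri. Estimating the longest increasing sequence in polylogarithmic time. *SIAM J. Comput.*, 2017.

[T] Y. Tao. Monotone classification with relative approximations. arXiv:2506.10775.

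[YYI] Y. Yoshida, M. Yamamoto, H. Ito. Improved constant-time approximation algorithms for maximum matchings and other optimization problems. *SIAM J. Comput.*, 2012.

## Appendix A: Proof of Lemma 1

The case $\theta=1$ is trivial. For $\theta<1$, let $\sigma=1-(1-\theta)^{1/d}$.

On a line, consider the intervals in which $X$ has density at least $\sigma$. A minimal subfamily with the same union covers each point at most twice. Each member $I$ satisfies $|I\setminus X|\le\frac{1-\sigma}{\sigma}|I\cap X|$. So the union has at most $(2/\sigma-1)|X|$ points.

Let $X_0=X$, and obtain $X_i$ from $X_{i-1}$ by taking this union on every line in direction $i$. Then $|X_d|\le(2/\sigma-1)^d|X|$.

Fix a box $R\not\subseteq X_d$. Consider its slices spanning directions $1,\dots,i$, and let $\pi_i$ be the fraction that are not contained in $X_i$. Thus $\pi_d=1$. If an $i$-dimensional slice is not contained in $X_i$, then more than a $1-\sigma$ fraction of its $(i-1)$-dimensional slices are not contained in $X_{i-1}$. Hence
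$$\pi_0>(1-\sigma)^d=1-\theta,$$
so $X$ has density below $\theta$ in $R$. This proves $\mathit{sh}_\theta(X)\subseteq X_d$.

Part (a) follows from $\sigma\ge\theta/d$. Part (b) follows because $\sigma\to1$ as $\theta\to1$. ∎

## Appendix B: Proof of Lemma 4

Make a left and a right copy of each vertex. For each inversion $(x,y)$ in $H$, join the left copy of $x$ to the right copy of $y$. Call this bipartite graph $G$, and let $\tau$ be its minimum vertex cover size.

Every inversion has $f(x)>h^*(x)$ or $f(y)<h^*(y)$. So one copy of each bad point suffices to cover $G$, and $\tau$ is at most the number of bad points in $V$. A cover of $G$ projects to a cover of $H$ that is no larger. It remains to cover $G$ with at most $(1+1/\ell+\epsilon)\tau$ vertices in expectation.

We use two published facts.

- [HK] Suppose that a matching has no augmenting path shorter than $L$, and augment it along vertex-disjoint paths of length $L$. Any augmenting path of length at most $L$ for the new matching is vertex-disjoint from those paths.
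- [YYI] Order the vertices of a graph uniformly at random. To decide whether a vertex is in the greedy maximal independent set, recursively test its earlier neighbors in order, stopping at the first member. Summed over all starting vertices, the expected number of calls is at most the number of vertices plus the number of edges.

**Building a Matching.** We maintain a deleted set $X$ and a matching $M$ of $G-X$, both initially empty. After phase $i\le\ell$, there will be no augmenting path of length at most $2i-1$ in $G-X$.

In phase $i$, form a graph whose vertices are the augmenting paths of length $2i-1$. Two paths are adjacent if they intersect. Run the recursive test on each path, and call the path *unresolved* if the test needs more than $T$ calls. Augment along the resolved members of the independent set. Then delete all vertices of unresolved paths, together with their partners in the new matching.

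Deletion creates no new unmatched vertex. By [HK], a remaining augmenting path of length at most $2i-1$ is one of this phase's paths and avoids every augmented path. By maximality, it intersects a member of the independent set. That member must be unresolved, so the path contains a deleted vertex. This contradiction proves the invariant.

The graph $G$ has at most $(\Delta+1)\tau$ non-isolated vertices. Each phase thus has at most $\Delta^{O(\ell)}\tau$ paths, each intersecting $\Delta^{O(\ell)}$ others. By [YYI] and Markov's inequality, the expected number of unresolved paths is at most $\Delta^{O(\ell)}\tau/T$. A suitable $T=\Delta^{O(\ell)}/\epsilon$ gives $\mathbf E|X|\le\epsilon\tau$ at the end.

**Extracting a Cover.** Let $L_0$ be the set of unmatched left vertices of $G-X$. For $j=1,\dots,\ell$, let $R_j$ be the set of neighbors of $L_{j-1}$ in $G-X$ that lie in no earlier $R_i$. By the invariant, all these vertices are matched. Let $L_j$ be the set of their partners.

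Choose $j\in\{1,\dots,\ell\}$ uniformly, using the shared random string. Take $X$, the sets $R_1,\dots,R_j$, and all left vertices outside $L_0\cup\dots\cup L_{j-1}$. This is a vertex cover of size $|X|+|M|+|R_j|$. Since $\sum_j|R_j|\le|M|\le\tau$, its expected size is at most $(1+1/\ell+\epsilon)\tau$.

**Cost.** The state of a vertex after a phase is determined by $T\Delta^{O(\ell)}$ states from the preceding phase. Membership in the cover is determined by $\Delta^{O(\ell)}$ final states. In total, we read $(\Delta/\epsilon)^{O(\ell^2)}$ adjacency lists. ∎
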